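# WHY DO WIDE SPIKING NETWORKS CONVERGE? A PROOF BY POOLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does a wide spiking network have a deterministic limit when each of its neurons is discontinuous? Anonymous (2027) proves such a limit for hard leaky integrate-and-fire (LIF) networks with Gaussian weights, using weak convergence of Gaussian measures, a concentration inequality and a separate argument for independence. We give a simpler proof under the same hypotheses. There are only finitely many spike paths, so adding the weights of neurons that share a path rewrites every drive in terms of a fixed number of independent Gaussians. The same Gaussians define an exactly independent population, and each real neuron equals its partner in that population with probability tending to one. Both conclusions of the theorem follow from this one fact. For fixed or independently sampled inputs and nonzero weight variance, the same identity also removes the boundary assumption and gives an $n^{-1/2}$ rate at every fixed depth.

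## 1 INTRODUCTION

Anonymous (2027), called *the source* below, studies when a spiking network uses spike timing. Its main theorem is the wide hard-LIF recursion (Theorem 3.2 there, restated as Theorem A.5), which supplies the kernel that its rate-collapse and separation results concern. The theorem has two conclusions. The first two temporal moments of each layer converge to a deterministic recursion, and any fixed number of neurons become independent.

The obstacle is the threshold, since an arbitrarily small change of drive can change a spike path. The source handles it through distributions: it proves that the map from input moments to output moments is continuous, and then shows that a finite layer concentrates around that map.

The threshold also offers a shortcut, because it leaves a neuron only finitely many possible outputs. Neurons with equal outputs act on the next layer as a single unit whose weight is the sum of theirs. After this *pooling*, presynaptic width enters only through the fraction of neurons on each path. We can replace those fractions by their limits, keep all other randomness fixed, and compare the two spike trains directly. *This paper makes three contributions:*

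i. We write the drive from a layer of any width, exactly, as a sum with one independent Gaussian per spike path.

ii. We deduce the full theorem from one mismatch estimate, without weak-convergence theorems, matrix square roots or exponential tail bounds.

iii. We show that fixed or sampled inputs need no boundary assumption when the weight variance is nonzero, and we bound the finite-width error in that case.

## 2 RELATED WORK

**Wide-network limits.** Lee et al. (2018) and Matthews et al. (2018) obtained Gaussian-process limits of deep networks. Later proofs use characteristic functions (Bracale et al., 2021), laws of large numbers for layer averages (Hanin, 2021) or Wasserstein couplings (Basteri & Trevisan, 2022). These three assume continuous coordinatewise activations, so their statements do not cover hard LIF. The layerwise coupling of Basteri and Trevisan is the closest to ours. Conditioning on the previous layer and inducting on depth are standard in this literature.

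**Discontinuous neurons and rates.** Yang (2019, Theorem 5.4) proves convergence of layer averages with no continuity assumption, for centered Gaussian weights and Gaussian input vectors. His proof shows that covariance ranks stabilize. The insight that continuity can be dispensed with is therefore his, and Section 3.4 gives a short quantitative counterpart for spike paths. Celli & Peccati (2025) obtain rates for conventional networks from entropy bounds, assuming invertible limiting covariances.

**Borrowed ideas.** Merging duplicate units by adding their outgoing weights is a familiar network reduction (Sussmann, 1992; Srinivas & Babu, 2015). Coupling particles to independent copies of their limit is the classical route to propagation of chaos (Sznitman, 1991). The split in (5), between a large perturbation and a nearby boundary, is also standard, and the source uses it for rate collapse (its Lemma A.10). Our contribution is the use of pooling to construct the coupling. No result of these papers is assumed in our proofs.

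## 3 FROM POOLED WEIGHTS TO THE WIDE LIMIT

We recall the model (Section 3.1), pool its weights (Section 3.2) and prove the theorem (Section 3.3). Section 3.4 is an extension on which the main proof does not depend.

### 3.1 Setup: spike paths, histograms and boundaries

Fix $M$ inputs, a horizon $T$ and a depth $L$. Put $D=MT$ and $\mathcal S=\{0,1\}^D$. The responses of neuron $j\le n_\ell$ in layer $\ell$ to all inputs form a path $\mathbf S_j^\ell\in\mathcal S$. The next layer receives the drives

$$
\mathbf H_i^{\ell+1}=\mathbf b_{\ell+1}+\sum_{j=1}^{n_\ell}\Big(\frac{\mu_{\ell+1}}{n_\ell}+\frac{\sigma_{\ell+1}}{\sqrt{n_\ell}}\,G_{ij}^{\ell+1}\Big)\mathbf B_\ell\mathbf S_j^\ell . \tag{1}
$$

The bias $\mathbf b_{\ell+1}\in\mathbb R^D$ and the filter $\mathbf B_\ell\in\mathbb R^{D\times D}$ are deterministic. The $G_{ij}^\ell$ are standard Gaussians, independent of one another and of layer $0$. The output is $\mathbf S_i^{\ell+1}=\Psi_{\ell+1}(\mathbf H_i^{\ell+1})$, where $\Psi_{\ell+1}$ runs

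$$
u_t=\lambda u_{t-1}+h_t-\rho s_{t-1},\qquad s_t=\mathbf 1\{u_t\ge\vartheta\}
$$

on each input block, from a fixed $u_0$ and $s_0=0$. The parameters may depend on the layer. We use only that $\Psi_\ell:\mathbb R^D\to\mathcal S$ is Borel.

The *descriptor* of a law $p$ on $\mathcal S$ is $c(p)=\sum_{\mathbf s}p_{\mathbf s}\,(\mathbf s,\mathbf s\mathbf s^\top)$. The *histogram* $p^\ell$ records the fraction of layer $\ell$ on each path, so the empirical descriptor is $c_n^\ell=c(p^\ell)$. Starting from $c^0$, define the limits $c^\ell=(\mathbf m^\ell,\mathbf Q^\ell)$ by

$$
\begin{gathered}
\mathbf Z^{\ell+1}\sim\mathcal N\big(\mathbf b_{\ell+1}+\mu_{\ell+1}\mathbf B_\ell\mathbf m^\ell,\ \sigma_{\ell+1}^2\mathbf B_\ell\mathbf Q^\ell\mathbf B_\ell^\top\big),\\
\Lambda^{\ell+1}=\text{law of }\Psi_{\ell+1}(\mathbf Z^{\ell+1}),\qquad c^{\ell+1}=c(\Lambda^{\ell+1}).
\end{gathered} \tag{2}
$$

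This is the source's recursion $c^{\ell+1}=\mathcal T_\ell(c^\ell)$.

Let $\mathfrak B_\ell$ be the union of the boundaries of the finitely many sets $\Psi_\ell^{-1}(\mathbf s)$. It is closed. Since balls are connected, $\Psi_\ell$ is constant on every ball that misses $\mathfrak B_\ell$.

**Boundary-null assumption** (Assumption 1 of the source). For $1\le\ell\le L$, $\mathbb P[\mathbf Z^\ell\in\mathfrak B_\ell]=0$.

### 3.2 Pooling leaves one Gaussian per spike path

Fix the step from layer $\ell$ to layer $\ell+1$, and drop the layer indices of its parameters. Let $\mathcal F_\ell$ be generated by all random variables used up to layer $\ell$. For a law $p$ on $\mathcal S$ and $\mathbf g\in\mathbb R^{\mathcal S}$, set

$$
F(p,\mathbf g)=\mathbf b+\sum_{\mathbf s\in\mathcal S}\big(\mu\,p_{\mathbf s}+\sigma\sqrt{p_{\mathbf s}}\;g_{\mathbf s}\big)\mathbf B\mathbf s . \tag{3}
$$

If $\mathbf g$ is standard Gaussian and $c(p)=(\mathbf m,\mathbf Q)$, then $F(p,\mathbf g)$ is Gaussian with mean $\mathbf b+\mu\mathbf B\mathbf m$ and covariance $\sigma^2\mathbf B\mathbf Q\mathbf B^\top$. In particular, it has the law of $\mathbf Z^{\ell+1}$ whenever $c(p)=c^\ell$.

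**Lemma 3.1 (Pooling).** *There are standard Gaussian vectors $\mathbf g_i\in\mathbb R^{\mathcal S}$, independent of one another and of $\mathcal F_\ell$, such that $\mathbf H_i^{\ell+1}=F(p^\ell,\mathbf g_i)$ for every $i$.*

*Proof.* Let $J_{\mathbf s}=\{j:\mathbf S_j^\ell=\mathbf s\}$ and $g_{i,\mathbf s}=|J_{\mathbf s}|^{-1/2}\sum_{j\in J_{\mathbf s}}G_{ij}^{\ell+1}$. If $J_{\mathbf s}$ is empty, let $g_{i,\mathbf s}$ be a fresh standard Gaussian. Given $\mathcal F_\ell$, the sets $J_{\mathbf s}$ are fixed and disjoint, so the $g_{i,\mathbf s}$ are iid standard Gaussians. Grouping the terms of (1) by path gives (3). □

### 3.3 The wide limit: each neuron matches an independent partner

Limits are taken along any sequence of networks with $\min_{1\le\ell\le L}n_\ell\to\infty$. As in the source, the widths may grow at unrelated speeds, the input neurons may be dependent, and the covariances may be singular.

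**Theorem 3.2 (Wide hard-LIF recursion; Anonymous, 2027).** *Let $c_n^0$ converge in probability to a constant $c^0$, and let the boundary-null assumption hold. Then for $1\le\ell\le L$:*

*(a) $c_n^\ell\to c^\ell$ in probability;*

*(b) for each fixed $k$, the law of $(\mathbf S_1^\ell,\dots,\mathbf S_k^\ell)$ converges to $(\Lambda^\ell)^{\otimes k}$.*

*Proof.* Assume that $c(p^\ell)\to c^\ell$ in probability, which holds for $\ell=0$. We prove (a) and (b) at layer $\ell+1$.

*The partners.* The laws on $\mathcal S$ form a compact set and $c(\cdot)$ is continuous. Hence $\mathcal P=\{q:c(q)=c^\ell\}$ is nonempty and compact, and for each $\varepsilon>0$ the quantity $\|c(p)-c^\ell\|$ is bounded away from zero on $\{p:\operatorname{dist}(p,\mathcal P)\ge\varepsilon\}$. So if $q$ is the point of $\mathcal P$ nearest to $p^\ell$, then $p^\ell-q\to0$ in probability. Put

$$
\mathbf Z_i=F(q,\mathbf g_i),\qquad \bar{\mathbf S}_i=\Psi(\mathbf Z_i). \tag{4}
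$$

Given $\mathcal F_\ell$, the law $q$ is fixed and has descriptor $c^\ell$. Thus the $\mathbf Z_i$ are iid copies of $\mathbf Z^{\ell+1}$, independent of $\mathcal F_\ell$, and the $\bar{\mathbf S}_i$ are iid with law $\Lambda^{\ell+1}$.

*The mismatch.* The probability $\delta=\mathbb P[\mathbf S_i^{\ell+1}\ne\bar{\mathbf S}_i]$ is the same for all $i$. Since $\Psi$ is constant on balls that miss $\mathfrak B$, every $r>0$ gives

$$
\delta\le\mathbb P\big[\|F(p^\ell,\mathbf g_1)-F(q,\mathbf g_1)\|>r\big]+\mathbb P\big[\operatorname{dist}(\mathbf Z^{\ell+1},\mathfrak B)\le r\big]. \tag{5}
$$

The first term tends to zero by (3), because $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and $\mathbf g_1$ has a fixed law. The second does not depend on the widths, and it decreases to $\mathbb P[\mathbf Z^{\ell+1}\in\mathfrak B]=0$ as $r\downarrow0$. Therefore $\delta\to0$.

*The conclusions.* The first $k$ neurons all equal their partners with probability at least $1-k\delta$, which proves (b). The fraction of partners on a path $\mathbf s$ has mean $\Lambda^{\ell+1}_{\mathbf s}$ and variance at most $1/(4n_{\ell+1})$. The expected fraction of mismatched neurons is $\delta$. Hence

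$$
\mathbb E\big|p^{\ell+1}_{\mathbf s}-\Lambda^{\ell+1}_{\mathbf s}\big|\le\delta+\frac1{2\sqrt{n_{\ell+1}}}\longrightarrow0. \tag{6}
$$

Since $c(\cdot)$ is linear, this proves (a) and completes the induction. □

The partners at each layer are independent of everything earlier. Conclusion (b) therefore also holds jointly for finitely many neurons taken from different layers. The source's Gaussian-process readout (its Corollary A.6) follows from one more pooling.

**Corollary 3.3 (Readout).** *Under the same hypotheses, let $f_n(x)=\sigma_{\rm out}n_L^{-1/2}\sum_j\gamma_j\,\mathbf a^\top\mathbf S_j^L(x)$, with fixed $\mathbf a\in\mathbb R^T$ and fresh iid standard Gaussians $\gamma_j$. On the $M$ inputs, $f_n$ converges in law to a centered Gaussian vector with covariance $\sigma_{\rm out}^2\mathbf a^\top\mathbf Q^L_{xx'}\mathbf a$, where $\mathbf Q^L_{xx'}$ is the $(x,x')$ block of $\mathbf Q^L$.*

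*Proof.* Pooling gives $f_n(x)=\sigma_{\rm out}\sum_{\mathbf s}\sqrt{p^L_{\mathbf s}}\,g_{\mathbf s}\,\mathbf a^\top\mathbf s(x)$ with $\mathbf g$ standard Gaussian. Replacing $p^L$ by $\Lambda^L$ yields the stated Gaussian vector, and by (6) the change tends to zero in probability. □

### 3.4 When the boundary assumption can be dropped

Theorem 3.2 is false without its boundary assumption, as the discontinuity noted in Appendix A.2.8 of the source shows. Take $D=1$, $\mathbf b=\mu=\vartheta=u_0=0$ and $\sigma=\mathbf B=1$, and let exactly one of $n_0\to\infty$ input neurons spike. The limiting drive is $0$ and always fires, while a real neuron fires with probability $1/2$.

In this example the input uses a path that has no mass in the limit. Fixed inputs and inputs sampled from the limiting law never do so, and for them no regularity of the neuron is needed.

To state this, let $\Lambda^0$ be any law on $\mathcal S$ and start (2) at $c^0=c(\Lambda^0)$. Let $\alpha_\ell$ be the smallest positive mass of $\Lambda^\ell$. Write $\chi^2(p\|q)=\sum_{q_{\mathbf s}>0}(p_{\mathbf s}-q_{\mathbf s})^2/q_{\mathbf s}$, with value $\infty$ if $p$ has mass outside the support of $q$. Define

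$$
d(p,q)=\min\{1,\chi^2(p\|q)\},\qquad e_\ell=\mathbb E\,d(p^\ell,\Lambda^\ell),\qquad \kappa_\ell=\frac{1+2\mu_{\ell+1}^2/\sigma_{\ell+1}^2}{\alpha_\ell}.
$$

**Theorem 3.4 (A rate without boundary conditions).** *Let every $\sigma_\ell$ be nonzero, and let the $\Psi_\ell$ be arbitrary Borel maps into $\mathcal S$. For $0\le\ell<L$ and $k\le n_{\ell+1}$,*

$$
\mathbb E\|c_n^{\ell+1}-c^{\ell+1}\|_\infty^2\le e_{\ell+1}\le4\kappa_\ell e_\ell+\frac1{\alpha_{\ell+1}n_{\ell+1}}, \tag{7}
$$

*and the law of $(\mathbf S_1^{\ell+1},\dots,\mathbf S_k^{\ell+1})$ is within $2\sqrt{k\kappa_\ell e_\ell}$ of $(\Lambda^{\ell+1})^{\otimes k}$ in total variation. A fixed input population with histogram $\Lambda^0$ has $e_0=0$. Inputs drawn independently from $\Lambda^0$ have $e_0\le2^D/n_0$.*

The pooled weights are independent scalar Gaussians, so their laws can be compared one at a time, and applying $\Psi$ cannot increase the divergence. Appendix A gives the full proof.

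For these two kinds of input, both conclusions of Theorem 3.2 hold with error $O(n^{-1/2})$ at fixed depth. Here $n$ is the smallest width, counting $n_0$ in the sampled case. The source's concentration bound controls only the sampling error of a single layer. Our constants depend on $1/\alpha_\ell$ and can be very large.

## 4 COMPARISON OF PROOFS

**With the source.** Table 1 lists the steps of the source's proof, the only earlier proof of this theorem that we know. There are two main savings. No continuity of the moment map has to be established, and independence needs no argument of its own. Our proof adds one step, the choice of the nearest law $q$. It is needed only because the input hypothesis concerns moments; after the input layer, (6) allows $q=\Lambda^\ell$.

Table 1: **Steps in the two proofs.**

| source | tool used there | here |
|---|---|---|
| Proposition A.1 | conditional Gaussian law | Lemma 3.1 |
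| Lemma A.2 | polyhedral description of LIF cells | not used |
| Lemma A.3 | weak convergence of Gaussians, Portmanteau theorem | inequality (5) |
| Lemma A.4 | conditional Hoeffding inequality | variance of an iid average |
| Theorem A.5, moments | continuous mapping theorem | triangle inequality (6) |
| Theorem A.5, independence | continuity of integrals against product laws | union bound $k\delta$ |

**With general methods.** One could try to adapt the proofs for conventional networks, but each brings more machinery. For Gaussian weights, Hanin (2021) uses Lévy's continuity theorem, Skorokhod representation, covariance square roots and an estimate of the covariance between neurons. Basteri & Trevisan (2022) use Wasserstein distances and perturbation bounds for matrix square roots. Yang (2019) uses Gaussian conditioning and an analysis of ranks. Those tools let their theorems cover real-valued activations, where pooling does not apply. For spike paths, scalar square roots suffice, and singular covariances require no separate treatment.

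## 5 CONCLUSION

A spiking layer of any width acts on the next as at most $2^{MT}$ pooled units. Moving their frequencies to limiting values produces an independent population that agrees with the real one on all but a vanishing fraction of neurons. This gives the wide hard-LIF recursion at full strength, together with its Gaussian readout. The argument relies on Gaussian weights, feedforward connections and a fixed horizon, as does the theorem it proves.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked with a proof assistant.

## A PROOF OF THE FINITE-WIDTH BOUND

This appendix proves Theorem 3.4. For probability measures $P\ll Q$, we have $1+\chi^2(P\|Q)=\int(dP/dQ)^2\,dQ$. We use three standard consequences:

- $1+\chi^2$ multiplies over product measures (Fubini).
- Applying the same measurable map to both measures does not increase $\chi^2$ (conditional Jensen).
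- The total variation distance satisfies $d_{\rm TV}\le\frac12\sqrt{\chi^2}$ (Cauchy–Schwarz).

We also use $e^y-1\le2y$ for $0\le y\le1$.

Fix $\ell$, and write $q=\Lambda^\ell$, $\Lambda=\Lambda^{\ell+1}$ and $\kappa=\kappa_\ell\ge1$. Let $\pi(p)$ be the law of $\Psi(F(p,\mathbf g))$ for standard Gaussian $\mathbf g$, so that $\pi(q)=\Lambda$. By Lemma 3.1, given $\mathcal F_\ell$, the neurons of layer $\ell+1$ are iid with law $\pi(p^\ell)$.

### A.1 One layer enlarges the divergence by a bounded factor

**Lemma A.1.** *Every law $p$ on $\mathcal S$ satisfies $d(\pi(p),\Lambda)\le4\kappa\,d(p,q)$.*

*Proof.* Put $x=\chi^2(p\|q)$. If $\kappa x>1/4$, the right side is at least $1$ and the claim holds.

Otherwise $d(p,q)=x$, and $p$ vanishes off the support of $q$. On that support, write $p_{\mathbf s}=q_{\mathbf s}(1+t_{\mathbf s})$. Then $\sum t_{\mathbf s}^2\le x/\alpha_\ell\le1/4$, so $|t_{\mathbf s}|\le1/2$.

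By (3), the spike path is a fixed Borel function of the pooled weights indexed by this support. These weights are independent, with laws $P_{\mathbf s}=\mathcal N(\mu p_{\mathbf s},\sigma^2p_{\mathbf s})$ under $p$ and $Q_{\mathbf s}=\mathcal N(\mu q_{\mathbf s},\sigma^2q_{\mathbf s})$ under $q$. For $0<v<2w$, completing the square gives

$$
1+\chi^2\big(\mathcal N(a,v)\,\|\,\mathcal N(a',w)\big)=\frac{w}{\sqrt{v(2w-v)}}\exp\frac{(a-a')^2}{2w-v}.
$$

Therefore

$$
\log\big(1+\chi^2(P_{\mathbf s}\|Q_{\mathbf s})\big)=-\tfrac12\log(1-t_{\mathbf s}^2)+\frac{\mu^2q_{\mathbf s}t_{\mathbf s}^2}{\sigma^2(1-t_{\mathbf s})}\le\Big(1+\frac{2\mu^2}{\sigma^2}\Big)t_{\mathbf s}^2 .
$$

The sum over $\mathbf s$ is at most $\kappa x$. The first two facts above now give $\chi^2(\pi(p)\|\Lambda)\le e^{\kappa x}-1\le2\kappa x$. □

### A.2 Sampling adds an error of order $1/n$

Write $\pi=\pi(p^\ell)$. If $d(\pi,\Lambda)<1$, then $\pi$ vanishes off the support of $\Lambda$, and the binomial variance formula gives

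$$
\mathbb E\big[\chi^2(p^{\ell+1}\|\Lambda)\mid\mathcal F_\ell\big]=\chi^2(\pi\|\Lambda)+\frac1{n_{\ell+1}}\sum_{\Lambda_{\mathbf s}>0}\frac{\pi_{\mathbf s}(1-\pi_{\mathbf s})}{\Lambda_{\mathbf s}}. \tag{8}
$$

Thus

$$
\mathbb E\big[d(p^{\ell+1},\Lambda)\mid\mathcal F_\ell\big]\le d(\pi,\Lambda)+\frac1{\alpha_{\ell+1}n_{\ell+1}}.
$$

This also holds when $d(\pi,\Lambda)=1$, because $d\le1$. Taking expectations and applying Lemma A.1 proves the second inequality in (7).

For inputs sampled from $\Lambda^0$, the computation (8) with $\pi=\Lambda=\Lambda^0$ and $n_0$ draws gives $e_0\le2^D/n_0$. For a fixed input with histogram $\Lambda^0$, we have $e_0=0$ by definition.

### A.3 From divergence to moments and independence

For any laws $\nu,\nu'$ on $\mathcal S$ and any $k\ge1$,

$$
d_{\rm TV}\big(\nu^{\otimes k},\nu'^{\otimes k}\big)\le\sqrt{k\,d(\nu,\nu')}. \tag{9}
$$

This is immediate if $kd\ge1$. Otherwise $d=\chi^2(\nu\|\nu')$, the products have divergence $(1+d)^k-1\le2kd$, and the third fact above applies.

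Each coordinate of a descriptor is the probability of an event. So (9) with $k=1$ gives $\|c_n^{\ell+1}-c^{\ell+1}\|_\infty^2\le d(p^{\ell+1},\Lambda)$, which proves the first inequality in (7).

Finally, the first $k$ neurons of layer $\ell+1$ have law $\mathbb E[\pi^{\otimes k}]$. By (9), Jensen's inequality and Lemma A.1, its total variation distance from $\Lambda^{\otimes k}$ is at most

$$
\mathbb E\sqrt{k\,d(\pi,\Lambda)}\le2\sqrt{k\kappa_\ell e_\ell}.
$$

This completes the proof of Theorem 3.4. □
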